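\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\dgw}{d_{\mathrm{GW},2}}
\newcommand{\dP}{d_{\mathrm{P}}}
\DeclareMathOperator{\Exp}{Exp}
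\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Traceable symmetric spaces and sharp stability of cMDS]{Classical Multidimensional Scaling:\\ Traceable Symmetric Spaces and Sharp Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim and M\'emoli proved that the classical Multidimensional Scaling (cMDS) operators of round spheres and their products are trace class, and that cMDS is stable, at the level of kernels, in the Gromov-Wasserstein distance. We strengthen both theorems.

We determine all compact symmetric spaces whose cMDS operator is trace class. They are the Riemannian products of flat tori, round spheres, real projective planes, and twisted products $(\Sp^2\times T)/\Z_2$ with $T$ a flat torus.

We then prove stability of the embedding into $\ell^2$ itself. If two inputs have diameter at most $D$, covering numbers at most $N(r)$, and Gromov-Wasserstein distance $\delta$, then, up to isometry, the squared Wasserstein distance between the outputs is at most $10D\int_0^\delta\sqrt{N(r)}\,dr$. For every nonincreasing $N\geq4$ and every $\delta\le D$, this is optimal up to a universal constant.
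\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Classical Multidimensional Scaling (cMDS) turns a table of distances into a configuration of points in Euclidean space. One centers the matrix of squared distances, discards the negative eigenvalues of the resulting Gram matrix, and uses the remaining eigenvectors as coordinates. To describe what happens as the number of data points grows, Adams, Blumstein and Kassab \cite{ABK} extended the method to metric measure spaces (mm-spaces), where the matrix becomes an integral operator. There may then be infinitely many coordinates. They define a map into $\ell^2$ when the operator is trace class, in which case the space is called \emph{traceable}.

Lim and M\'emoli \cite{LM} established two main theorems in this setting. The first is that round spheres, and hence their products, are traceable; on the unit sphere the output metric is $\sqrt{\pi d}$. This was found independently by Kroshnin, Stepanov and Trevisan \cite{KST}. Ma and Stepanov \cite{MS} later studied cMDS on symmetric spaces and showed that $\RP^n$ is not traceable for odd $n\geq3$.

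The second theorem of \cite{LM} bounds the $L^2$ distance between the Gram kernels of two outputs by the Gromov-Wasserstein distance between the inputs. Lim and M\'emoli ask in \cite[\S6.2 and \S7.2]{LM} whether the outputs themselves can be compared. For a fixed number of coordinates and under a spectral gap assumption, convergence of the outputs is proved in \cite{KST}. Perturbation bounds around finite Euclidean configurations appear in \cite{AJP}.

\subsection*{Contributions}
We complete the list begun by the first theorem within the class of all compact symmetric spaces, of any rank and with any fundamental group (cf.\ Theorem \ref{thm:class}):

\begin{quote}
\textit{A compact connected symmetric space is traceable if and only if it is a Riemannian product of flat tori, round spheres, round real projective planes, and twisted products $(\Sp^2\times T)/\Z_2$.}
\end{quote}

Thus the products of spheres treated in \cite{LM,KST} are the only simply connected examples. There are, however, further examples in every dimension $n\geq3$ which are neither Riemannian products nor of constant curvature.

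We also answer the question about stability of the outputs. Consider inputs of diameter at most $D$ whose covering numbers are bounded by a function $N$. We show that the modulus of continuity of the full cMDS embedding on this class is
\[
\Big(D\int_0^\delta\sqrt{N(r)}\,dr\Big)^{1/2},
\]
up to universal constants (cf.\ Theorems \ref{thm:stab} and \ref{thm:sharp}). No spectral gap is needed. In covering dimension $s<2$ the embedding is H\"older continuous, with optimal exponent $(2-s)/4$. For $s\geq2$ it has no modulus of continuity. Finiteness of the same integral is the exact condition on $N$ that guarantees traceability.

\subsection*{Organization}
In \S\ref{sec:back} we fix notation. In \S\ref{sec:sym} we classify the traceable symmetric spaces. In \S\ref{sec:stab} we prove the stability theorem and its optimality. In \S\ref{sec:disc} we compare our arguments with earlier work and list some open questions. Three analytic lemmas are proved in Appendix \ref{sec:app}.

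\section{Background on generalized cMDS}\label{sec:back}

An \emph{mm-space} $\mX=(X,d_X,\mu_X)$ is a compact metric space with a fully supported Borel probability measure. Riemannian manifolds carry their geodesic distance and normalized volume. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert-Schmidt norms, and $A^+$ for the positive part of a self-adjoint operator $A$.

Let $\fD_\mX$ be the integral operator on $L^2(\mu_X)$ with kernel $d_X^2$, and let $P$ be the orthogonal projection onto the functions of mean zero. The \emph{cMDS operator} is
\[
\fK_\mX:=-\tfrac12P\,\fD_\mX P,
\]
and $K_\mX^+$ denotes the kernel of $\fK_\mX^+$. The space $\mX$ is \emph{traceable} if $\fK_\mX$, or equivalently $\fD_\mX$, is trace class. In that case, let $\lambda_i$ be the positive eigenvalues of $\fK_\mX$ and $\phi_i$ orthonormal eigenfunctions. The \emph{cMDS embedding} is
\[
\Phi_\mX:=(\sqrt{\lambda_i}\,\phi_i)_i\in L^2(\mu_X;\ell^2),
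\]
padded with zeros if necessary. The \emph{output} $\widehat\mX$ is $\ell^2$ with the measure $(\Phi_\mX)_*\mu_X$, which has mean zero and variance $\Tr\fK_\mX^+$.

\begin{proposition}[{\cite[\S4.1, \S4.2, \S5.2]{LM}, \cite[\S6]{KST}}]\label{prop:known}
Round spheres are traceable, and so is any Riemannian product of traceable manifolds.
\end{proposition}

The Gromov-Wasserstein distance \cite{Mem} is
\[
\dgw(\mX,\mY):=\tfrac12\inf_\mu\|d_X-d_Y\|_{L^2(\mu\otimes\mu)},
\]
where $\mu$ runs over the couplings of $\mu_X$ and $\mu_Y$. The same formula applies to outputs. Following \cite[\S6.2]{LM}, we also compare outputs by the \emph{Procrustes-Wasserstein distance}
\[
\dP(\widehat\mX,\widehat\mY):=\inf_U d_{\mathrm W,2}\big((\Phi_\mX)_*\mu_X,(U\Phi_\mY)_*\mu_Y\big),
\]
where $U$ runs over the isometries of $\ell^2$ and $d_{\mathrm W,2}$ is the $2$-Wasserstein distance. The triangle inequality in $\ell^2$ gives
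\begin{equation}\label{eq:gwp}
\dgw(\widehat\mX,\widehat\mY)\leq\dP(\widehat\mX,\widehat\mY).
\end{equation}

\section{Traceability of cMDS on compact symmetric spaces}\label{sec:sym}

\subsection{Roots and facet vectors}
Let $M$ be a compact connected Riemannian symmetric space. Let $G$ be the identity component of its isometry group, $G_o$ the stabilizer of a point $o$, and $\mathfrak g=\fk\oplus\fp$ the Cartan decomposition, with $\fp\cong T_oM$. Fix a maximal abelian subspace $\fa\subseteq\fp$, identify it with its dual, and write $\Exp H:=\exp(H)o$. The \emph{unit lattice} is
\[
\Gamma:=\{H\in\fa:\Exp H=o\}.
\]
For $H\in\fa$ we identify $T_{\Exp H}M$ with $\fp$ by the differential of $\exp H$. This identification is parallel along $\Exp\fa$. We use the following standard facts; see \cite[Chapter VII]{Hel}.

\begin{enumerate}
\item[(F1)] Let $\Sigma^+$ be the set of positive restricted roots, with multiplicities $m_\alpha$. Then $\fk=\mathfrak m\oplus\bigoplus_{\alpha\in\Sigma^+}\fk_\alpha$ with $[\mathfrak m,\fa]=0$, and $\fp=\fa\oplus\bigoplus_{\alpha\in\Sigma^+}\fp_\alpha$ orthogonally, with $\dim\fp_\alpha=m_\alpha$. There are isomorphisms $\fk_\alpha\to\fp_\alpha$, $W\mapsto W'$, such that $[W,H]=\alpha(H)W'$ and $[H,W']=\alpha(H)W$ for $H\in\fa$. Hence, at $\Exp H$, the Killing fields of $W$, $W'$ and $A\in\fa$ equal $\sin(\alpha(H))W'$, $\cos(\alpha(H))W'$ and $A$, and those of $\mathfrak m$ vanish.

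\item[(F2)] For every root $\alpha$, we have $\alpha(\Gamma)\subseteq\pi\Z$ and $2\pi\alpha/|\alpha|^2\in\Gamma$.

\item[(F3)] The universal cover splits as $\widetilde M=\fa_0\times M_1\times\dots\times M_l$, with $\fa_0$ Euclidean and each $M_i$ compact and irreducible. Accordingly $\fa=\fa_0\oplus\dots\oplus\fa_l$, and the roots form the union of irreducible systems $\Sigma_i$ spanning $\fa_i$, $i\geq1$. If $\dim\fa_i=1$, then either $M_i$ is a round sphere and $\Sigma_i^+=\{\alpha_i\}$ with $m_{\alpha_i}=\dim M_i-1$, or $\Sigma_i^+=\{\alpha_i,2\alpha_i\}$ with $m_{\alpha_i}\geq2$.
\end{enumerate}

We also use Sakai's theorem \cite[Theorem 2.5]{Sak} that the cut points of $M$ along geodesics of the flat torus $\fa/\Gamma$ issuing from $o$ are those of the torus. In other words,
\begin{equation}\label{eq:sakai}
d_M^2(o,\Exp H)=F(H):=\dist(H,\Gamma)^2\qquad\text{for all }H\in\fa.
\end{equation}

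A nonzero $\gamma\in\Gamma$ is a \emph{facet vector} if the set
\[
E_\gamma:=\{H\in\fa:|H|=|H-\gamma|<|H-\gamma'|\text{ for all }\gamma'\in\Gamma\setminus\{0,\gamma\}\}
\]
is nonempty. The sets $E_\gamma$ are the relatively open facets of the Voronoi cell of $\Gamma$. Facet vectors are primitive and generate $\Gamma$.

\begin{definition}
For a facet vector $\gamma$, let $S(\gamma):=\{\alpha\in\Sigma^+:\alpha\in\R\gamma,\ \alpha(\gamma)\in2\pi\Z\}$, and put
\[
c(\gamma):=1+\sum_{\alpha\in S(\gamma)}m_\alpha,\qquad
q(\gamma):=\sum_{\alpha\in\Sigma^+\setminus S(\gamma),\ \alpha(\gamma)\neq0}m_\alpha .
\]
\end{definition}

\subsection{The classification}
A \emph{twisted product} is a quotient $(\Sp^2\times T)/\Z_2$, where $T$ is a flat torus and $\Z_2$ acts by the antipodal map on $\Sp^2$ and by a translation of order two on $T$. It is a symmetric space. Round spheres and projective planes may have any radius.

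\begin{theorem}\label{thm:class}
For a compact connected Riemannian symmetric space $M$, the following are equivalent:
\begin{enumerate}
\item $M$ is traceable.
\item $(\supp\nu,d_M,\nu)$ is traceable for every Borel probability measure $\nu$ on $M$.
\item $q(\gamma)\leq1$ for every facet vector $\gamma$.
\item $M$ is a Riemannian product in which each factor is a flat torus, a round sphere, a round $\RP^2$, or a twisted product.
\end{enumerate}
\end{theorem}

\begin{corollary}
A simply connected compact symmetric space is traceable if and only if it is a product of round spheres. A symmetric space of compact type with irreducible universal cover is traceable if and only if it is a round sphere or a round $\RP^2$.
\end{corollary}

\begin{example}
The pair $(c,q)$ equals $(n,0)$ for $\Sp^n$, $(1,n-1)$ for $\RP^n$, and $(2,2n-2)$ for $\mathbb{CP}^n$. So $\RP^n$ is traceable exactly when $n\leq2$, and $\mathbb{CP}^2$ is not traceable. For $(\Sp^n\times\Sp^1)/\Z_2$, with $\Z_2$ acting antipodally on both factors, the largest value of $q$ is $n-1$. This space is locally isometric to the traceable space $\Sp^n\times\Sp^1$, but it is traceable only when $n\leq2$.
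\end{example}

\begin{remark}[overview of the proof]
Each facet vector gives a piece of the cut locus, of codimension $c(\gamma)$, along which $d_M^2$ has a conical singularity. The mixed Hessian of a defining function of this piece has rank at least $q(\gamma)$. In \S\ref{sec:obs} we show that rank two rules out traceability. In \S\ref{sec:small} we determine what $q\leq1$ means for the root system and the lattice. In \S\ref{sec:suff} we prove by Fourier analysis on $\fa/\Gamma$ that the remaining spaces are traceable.
\end{remark}

\subsection{An obstruction coming from the cut locus}\label{sec:obs}
We need three lemmas. The first lets us restrict the kernel to submanifolds.

\begin{lemma}\label{lem:restrict}
Suppose $M$ is traceable. Let $\tau_j$ be the nonzero eigenvalues of $\fD_M$, listed eigenspace by eigenspace, with continuous orthonormal eigenfunctions $\phi_j$. Then
\begin{equation}\label{eq:expand}
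d_M^2(x,y)=\sum_j\tau_j\phi_j(x)\phi_j(y)
\end{equation}
uniformly on $M\times M$. For all finite Borel measures $\nu,\nu'$ on $M$, the kernel $d_M^2$ defines a trace class operator $L^2(\nu')\to L^2(\nu)$.
\end{lemma}

\begin{proof}
Each eigenspace is $G$-invariant. So the sum of $\phi_j^2$ over one eigenspace is constant, and equal to the dimension of that eigenspace. By the Cauchy-Schwarz inequality, the series in \eqref{eq:expand} converges absolutely and uniformly. It equals $d_M^2$ almost everywhere, and hence everywhere. Finally,
\[
\sum_j|\tau_j|\,\|\phi_j\|_{L^2(\nu)}\|\phi_j\|_{L^2(\nu')}\leq\|\fD_M\|_1\sqrt{\nu(M)\nu'(M)}.\qedhere
\]
\end{proof}

For a map $f(x,y)$, we denote the partial differentials by $f_x,f_y$ and the mixed Hessian by $f_{xy}$.

\begin{lemma}\label{lem:local}
Let $\gamma$ be a facet vector and $c=c(\gamma)$. There are $p\in M$, a nonzero $\theta_0\in\R^c$, and smooth maps $s$ and $f$, defined near $(o,p)$ with values in $\R$ and $\R^c$, such that
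\[
d_M^2=s-|\gamma|\,|f|\quad\text{near }(o,p).
\]
At $(o,p)$ we have $f=0$, the maps $f_x$ and $f_y$ are surjective, and $\theta_0\cdot f_{xy}$ has rank at least $q(\gamma)$ on $\ker f_x\times\ker f_y$.
\end{lemma}

\begin{proof}
Write $S=S(\gamma)$ and $e=\gamma/|\gamma|$.

\smallskip\noindent\emph{Step 1: the singularity.}
A root proportional to $\gamma$ takes the constant value $\alpha(\gamma)/2$ on $E_\gamma$, and every other root is nonconstant there. We can therefore choose $H_*\in E_\gamma$, with a neighborhood $E\subseteq E_\gamma$, such that for $H\in E$ we have $\sin\alpha(H)=0$ exactly when $\alpha\in S$. Put $p=\Exp H_*$.

By (F1), the differential at $(1,H)$ of the map $G_o\times E\to M$, $(k,H)\mapsto k\Exp H$, has image
\[
(\fa\cap e^\perp)\oplus\bigoplus_{\alpha\notin S}\fp_\alpha .
\]
By equivariance the map has constant rank. So it sends a neighborhood of $(1,H_*)$ submersively onto a submanifold $Z\ni p$ of codimension $c$. The normal space of $Z$ at $\Exp H$ is $\mathfrak n=\R e\oplus\bigoplus_{\alpha\in S}\fp_\alpha$.

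Let $L$ be the identity component of the stabilizer of $\Exp H$ in $G_o$. Its Lie algebra is $\mathfrak m\oplus\bigoplus_{\alpha\in S}\fk_\alpha$, so $L$ does not depend on $H\in E$. The compact group $L$ fixes $\Exp E$ pointwise and preserves the $G_o$-orbits. Hence it acts on $\mathfrak n$. Differentiating the Killing fields in (F1) in the direction $e$ shows that the orbit $Le$ has tangent space $\bigoplus_{\alpha\in S}\fp_\alpha$. If $c\geq2$, this orbit is therefore the whole unit sphere of $\mathfrak n$. In all cases, each vector of length $\rho$ in $\mathfrak n$ lies in the $L$-orbit of $\rho e$ or $-\rho e$.

Let $v$ be a normal vector of small length $\rho$ at $z=k\Exp H\in Z$. Then $\exp_zv\in G_o\Exp(H\pm\rho e)$. The lattice point nearest to $H-\rho e$ is $0$, the one nearest to $H+\rho e$ is $\gamma$, and $\langle H,e\rangle=|\gamma|/2$. For either sign, \eqref{eq:sakai} gives
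\[
d_M^2(o,\exp_zv)=|H|^2+\rho^2-|\gamma|\rho .
\]
The function $d_M^2(o,z)$ is smooth on $Z$, because its pullback by the submersion above is $|H|^2$. Let $f_0(\exp_zv)\in\R^c$ be the coordinates of $v$ in a smooth orthonormal normal frame. Then $f_0$ is a submersion near $p$, and $d_M^2(o,\cdot)+|\gamma||f_0|$ is smooth there. Choose a smooth local section $x\mapsto g_x\in G$ with $g_xo=x$ and $g_o=1$, and set $f(x,y)=f_0(g_x^{-1}y)$. This gives the stated formula for $d_M^2$, with $f_y$ surjective.

\smallskip\noindent\emph{Step 2: the rank.}
Near $(o,p)$, the submanifold $\mathcal Z=\{f=0\}$ is the submersive image of a neighborhood of $(1,H_*)$ in $G\times E$ under $(g,H)\mapsto(go,g\Exp H)$. Its tangent space at $(o,p)$ is thus spanned by the Killing fields and by $0\oplus(\fa\cap e^\perp)$. In particular it is $L$-invariant. By (F1), the $\fa$-component of a Killing field is constant along $\Exp\fa$. So the covector $(e,-e)$ is conormal to $\mathcal Z$ at $(o,p)$. Define $\theta_0$ by $\theta_0\cdot df(o,p)=(e,-e)$.

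A conormal vector $\theta\cdot df(o,p)$ is determined by its second component, which lies in $\mathfrak n$. By Step 1 it is therefore a multiple of an $L$-translate of $(e,-e)$. Its two components then have the same length, so $f_x$ is surjective too.

Consider the map $Z\times\R^c\to T_o^*M\cong\fp$ given by $(y,\theta)\mapsto\theta\cdot f_x(o,y)$. Its differential at $(p,\theta_0)$ is
\[
(w,\eta)\longmapsto\theta_0\cdot f_{xy}(\,\cdot\,,w)+\eta\cdot f_x,\qquad w\in\ker f_y,\ \eta\in\R^c .
\]
For $(k,t)$ near $(1,1)$ in $G_o\times\R$, the covector $t\,k(e,-e)$ is conormal to $\mathcal Z$ at $(o,kp)$. So it equals $\theta(k,t)\cdot df(o,kp)$ for a smooth function $\theta(k,t)$, and our map sends $(kp,\theta(k,t))$ to $t\,\mathrm{Ad}(k)e$. The image of the differential therefore contains
\[
\R e+[\fk,e]=\R e\oplus\bigoplus_{\alpha(\gamma)\neq0}\fp_\alpha,
\]
which has dimension $c+q(\gamma)$. Restriction of covectors to $\ker f_x$ has the $c$-dimensional kernel $\{\eta\cdot f_x\}$. The rank bound follows.
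\end{proof}

\begin{lemma}\label{lem:osc}
Let $U,V\subseteq\R^{c+2}$ be balls around $0$, and let $s:U\times V\to\R$ and $f:U\times V\to\R^c$ be smooth and bounded. Suppose that, at the origin, $f=0$, the maps $f_x$ and $f_y$ are surjective, and $\theta_0\cdot f_{xy}$ is nondegenerate on $\ker f_x\times\ker f_y$ for some $\theta_0$. Then $s+|f|$ is not the kernel of a trace class operator $L^2(V)\to L^2(U)$.
\end{lemma}

See Appendix \ref{sec:app} for the proof of Lemma \ref{lem:osc}.

\begin{proposition}\label{prop:nec}
If $q(\gamma)\geq2$ for some facet vector $\gamma$, then $M$ is not traceable.
\end{proposition}

\begin{proof}
In Lemma \ref{lem:local}, choose planes $U_0\subseteq\ker f_x$ and $V_0\subseteq\ker f_y$ such that $\theta_0\cdot f_{xy}$ is nondegenerate on $U_0\times V_0$. Take a small embedded $(c+2)$-ball $U\ni o$ whose tangent space is the sum of $U_0$ and a complement of $\ker f_x$. Choose $V\ni p$ in the same way. Give $U$ and $V$ the Lebesgue measures of their parametrizations. By Lemma \ref{lem:osc}, the kernel $-d_M^2/|\gamma|$ is not trace class on $U\times V$. Now apply Lemma \ref{lem:restrict}.
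\end{proof}

\subsection{The spaces with $q\leq1$}\label{sec:small}
Write $\gamma_i$ for the $\fa_i$-component of $\gamma$. When all the $M_i$ are spheres, $M$ is recovered from $\Gamma$ as follows:
\begin{equation}\label{eq:deck}
M=\widetilde M/\Gamma,\qquad
\gamma\cdot\big(t,(u_i)_i\big)=\big(t+\gamma_0,((-1)^{\alpha_i(\gamma)/\pi}u_i)_i\big).
\end{equation}
Indeed, deck transformations commute with the transvection group $\fa_0\times\prod_i\mathrm{SO}(\dim M_i+1)$; see \cite[\S8.3]{Wolf}. So each of them is a translation of $\fa_0$ combined with antipodal maps. It sends the base point to the exponential of some $\gamma\in\fa$, and this $\gamma$ lies in $\Gamma$. Conversely, each $\gamma\in\Gamma$ arises in this way.

\begin{lemma}\label{lem:roots}
Suppose that $q(\gamma)\leq1$ for all facet vectors. Then every $M_i$ is a round sphere, and those of dimension at least three are Riemannian factors of $M$. Moreover,
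\begin{equation}\label{eq:cross}
\alpha_i(\gamma)\,\alpha_j(\gamma)=0\qquad\text{for all facet vectors $\gamma$ and all }1\leq i<j\leq l.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\geq1$ and let $\gamma$ be any facet vector with $\gamma_i\neq0$. Such vectors exist because the facet vectors span $\fa$.

Suppose $\dim\fa_i\geq2$. Choose $\alpha\in\Sigma_i$ with $\alpha(\gamma)\neq0$, proportional to $\gamma_i$ if this is possible. By irreducibility, some $\beta\in\Sigma_i$ is neither proportional nor orthogonal to $\alpha$. Let $\beta'$ be the reflection of $\beta$ in $\alpha^\perp$. The roots $\alpha,\beta,\beta'$ are pairwise nonproportional. If $\alpha\in\R\gamma_i$, then $\beta$ and $\beta'$ both contribute to $q(\gamma)$, up to sign. Otherwise no root of $\Sigma_i$ is proportional to $\gamma$, so $\alpha$ contributes. One of $\beta,\beta'$ then contributes as well, since $\beta-\beta'$ is a nonzero multiple of $\alpha$. In both cases $q(\gamma)\geq2$. Hence $\dim\fa_i=1$.

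Suppose $m_{\alpha_i}\geq2$. Then $\alpha_i\in S(\gamma)$, so $\gamma$ is an integer multiple of $2\pi\alpha_i/|\alpha_i|^2$. By (F2) and primitivity, $\gamma=\pm2\pi\alpha_i/|\alpha_i|^2$. If $2\alpha_i$ were a root, (F2) would give $\gamma/2\in\Gamma$, which is impossible. So $M_i$ is a sphere. Since the facet vectors generate $\Gamma$, we also get $\Gamma=\Z\gamma\oplus(\Gamma\cap\alpha_i^\perp)$.

If $m_{\alpha_i}=1$, then $M_i$ is a two-sphere by (F3). Thus all the $M_i$ are spheres, and by \eqref{eq:deck} those with $m_{\alpha_i}\geq2$ split off from $M$. Finally, a facet vector violating \eqref{eq:cross} would be proportional to no root and would have $q\geq2$.
\end{proof}

\subsection{Quotients of products of two-spheres and Euclidean spaces}\label{sec:suff}

\begin{proposition}\label{prop:suff}
If every $M_i$ is a round two-sphere and \eqref{eq:cross} holds, then $M$ is traceable.
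\end{proposition}

The proof uses two estimates, which are established in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:cheb}
Let $\vartheta(u,v)$ be the angle between $u,v\in\Sp^2$. For $n\geq1$, the operator on $L^2(\Sp^2)$ with kernel $\cos n\vartheta$ has trace norm at most $2\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $\sigma$ be the surface measure of a convex polytope of dimension $m-1$ in $\R^m$, and let $\Lambda\subseteq\R^m$ be a lattice. Then
$\sum_{\xi\in\Lambda,\,|\xi|\leq R}|\widehat\sigma(\xi)|\leq CR(\log R)^{m-1}$
for $R\geq2$, with $C$ independent of $R$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $\widehat F(\xi)$ be the Fourier coefficients of the $\Gamma$-periodic function $F$ in \eqref{eq:sakai}. Here $\xi$ ranges over $\Gamma^*=\{\xi:\langle\xi,\Gamma\rangle\subseteq2\pi\Z\}$. By (F2), each such $\xi$ has the form $\xi_0+\sum_in_i\alpha_i$ with $\xi_0\in\fa_0$ and $n_i\in\Z$.

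On the Voronoi cell of $\gamma\in\Gamma$ we have $\nabla F(H)=2(H-\gamma)$. So, as distributions on $\fa/\Gamma$,
\[
\nabla^2F=2I-\sum_\gamma\frac{\gamma\otimes\gamma}{|\gamma|}\,\sigma_\gamma ,
\]
where the sum is over all facet vectors and $\sigma_\gamma$ is the surface measure of $E_\gamma$. We use this identity twice. Evaluating it on $(\alpha_i,\alpha_j)$ and using \eqref{eq:cross}, we find that $\widehat F(\xi)=0$ unless at most one $n_i$ is nonzero. Taking the trace, we find that $|\widehat F(\xi)|\leq C|\xi|^{-2}\sum_\gamma|\widehat{\sigma_\gamma}(\xi)|$ for $\xi\neq0$. By Lemma \ref{lem:poly},
\[
\sum_{R\leq|\xi|<2R}|\xi|^{1/2}|\widehat F(\xi)|\leq C'R^{-1/2}(\log R)^{\dim\fa-1}\qquad(R\geq2).
\]
Summing over dyadic $R$ gives
\begin{equation}\label{eq:wiener}
\sum_{\xi\in\Gamma^*}(1+|\xi|)^{1/2}|\widehat F(\xi)|<\infty .
\end{equation}

By (F2), $2\gamma_0\in\Gamma$ for all $\gamma\in\Gamma$. So $T=\fa_0/(\Gamma\cap\fa_0)$ is compact, and $T\times\prod_iM_i$ is a finite cover of $M$. Pulling the kernel $d_M^2$ back to this cover does not change its nonzero eigenvalues.

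Let $(t,u)$ and $(t',u')$ be two points of $\widetilde M$, and let $\vartheta_i$ be the angle between $u_i$ and $u_i'$. The transvection group moves this pair to the base point and the exponential of $H$, where $H$ has $\fa_0$-component $t'-t$ and $\alpha_i(H)=\pm\vartheta_i$, with arbitrary signs. Averaging the Fourier series of $F(H)$ over the signs shows that the pulled back kernel is
\[
\sum_{\xi\in\Gamma^*}\widehat F(\xi)\,e^{\mathrm i\langle\xi_0,t'-t\rangle}\prod_{i=1}^l\cos n_i\vartheta_i .
\]
In each nonzero term at most one cosine is nonconstant. By Lemma \ref{lem:cheb}, the term has trace norm at most $C(1+|\xi|)^{1/2}|\widehat F(\xi)|$. By \eqref{eq:wiener}, the series converges in trace norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}
The following theorem of Magazinov is needed only for the implication from (3) to (4).

\begin{proposition}[{\cite[Theorem 1.9 of the full version]{Mag}}]\label{prop:mag}
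If the facet vectors of a Euclidean lattice lie in the union of two hyperplanes of its span, then the lattice is the orthogonal sum of two nonzero sublattices.
\end{proposition}

In \cite{Mag} the conclusion is that the Voronoi cell is a direct sum of two polytopes of smaller dimension. This gives the form above, because each facet vector is normal to its facet and is twice the center of that facet.

\begin{proof}[Proof of Theorem \ref{thm:class}]
Items (1) and (2) are equivalent by Lemma \ref{lem:restrict}. Item (1) implies (3) by Proposition \ref{prop:nec}. Item (3) implies (1) by Lemma \ref{lem:roots} and Propositions \ref{prop:suff} and \ref{prop:known}. Flat tori, $\RP^2$ and twisted products have $l\leq1$, so \eqref{eq:cross} is vacuous for them. Hence (4) implies (1) by the same two propositions.

It remains to derive (4) from (3). By Lemma \ref{lem:roots}, we may assume that all the $M_i$ are two-spheres and that \eqref{eq:cross} holds. Write $\Gamma$ as an orthogonal sum of indecomposable lattices. The facet vectors of a summand are facet vectors of $\Gamma$. By \eqref{eq:cross} and Proposition \ref{prop:mag}, at most one $\alpha_i$ is nonzero on each summand.

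Let $\Gamma^i$ be the sum of the summands on which $\alpha_i$ is nonzero, and let $\Gamma^0$ be the sum of the remaining ones. For $i\geq1$, the span of $\Gamma^i$ contains $\alpha_i$ and is orthogonal to the other roots. So it equals $\fa_i\oplus V_i$ for some $V_i\subseteq\fa_0$. By \eqref{eq:deck}, $M$ is the product of the flat torus defined by $\Gamma^0$ and the spaces $(M_i\times V_i)/\Gamma^i$.

Dividing $M_i\times V_i$ by the elements of $\Gamma^i$ that act trivially on $M_i$ gives $M_i\times T_i$, where $T_i$ is a flat torus or a point. Either this is already the whole quotient, or one must divide further by an involution $(u,t)\mapsto(-u,t+\tau)$ with $2\tau=0$. The result is $\RP^2\times T_i$ if $\tau=0$, and a twisted product otherwise.
\end{proof}

\section{Stability of the cMDS embedding}\label{sec:stab}

\subsection{The modulus of continuity}
For mm-spaces $\mX,\mY$ of diameter at most $D$, put
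\[
\kappa(\mX,\mY):=\inf_\mu\|K_\mX^+-K_\mY^+\|_{L^2(\mu\otimes\mu)},
\]
the infimum being over couplings. The stability theorem of \cite[\S6.2]{LM} states that $\kappa\leq8D\,\dgw$ when both spaces satisfy Lebesgue's differentiation theorem. Let $N(r,X)$ be the least number of closed balls of radius $r$ that cover $X$.

\begin{definition}
Given $D>0$ and a nonincreasing $N:(0,\infty)\to[1,\infty)$, let $\mathcal M(N,D)$ be the class of mm-spaces of diameter at most $D$ with $N(r,X)\leq N(r)$ for all $r>0$. Set
\[
I_N(\delta):=\int_0^\delta\sqrt{N(r)}\,dr\in[0,\infty].
\]
\end{definition}

\begin{theorem}[stability]\label{thm:stab}
Let $\mX$ and $\mY$ be mm-spaces of diameter at most $D$, and let $\delta=\dgw(\mX,\mY)$.
\begin{enumerate}
\item We have $\kappa(\mX,\mY)\leq2D\delta$.
\item If $\mX,\mY\in\mathcal M(N,D)$ and $I_N(D)<\infty$, then both spaces are traceable and
\[
\dP(\widehat\mX,\widehat\mY)^2\leq10D\,I_N\Big(\frac{\kappa(\mX,\mY)}{2D}\Big)\leq10D\,I_N(\delta).
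\]
\end{enumerate}
\end{theorem}

The matching lower bound holds already for finite spaces with uniform measure, and for the smaller of the two distances in \eqref{eq:gwp}.

\begin{theorem}[optimality]\label{thm:sharp}
Let $N\geq4$ be nonincreasing and let $0<\delta\leq D$. Then
\[
\sup\dgw(\widehat\mX,\widehat\mY)^2\geq10^{-8}D\,I_N(\delta),
\]
where the supremum is over finite $\mX,\mY\in\mathcal M(N,D)$ with uniform measures and $\dgw(\mX,\mY)\leq\delta$. If $I_N(D)=\infty$, then $\mathcal M(N,D)$ also contains a space which is not traceable.
\end{theorem}

\begin{example}\label{ex:holder}
Let $N(r)=C\max\{1,D/r\}^s$ with $C\geq4$. For $0\leq s<2$ we obtain
\[
\dP(\widehat\mX,\widehat\mY)\leq\Big(\frac{20\sqrt C}{2-s}\Big)^{1/2}D\,\Big(\frac{\dgw(\mX,\mY)}D\Big)^{\frac{2-s}4}.
\]
This is optimal up to a universal factor, including the dependence on $C$ and $s$. The case $s=0$ covers spaces with at most $C$ points, and the case $s=1$ covers metric graphs of bounded length.

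For $s\geq2$, Theorem \ref{thm:sharp} gives pairs of finite spaces of diameter at most $D$ with $\dgw\to0$, hence $\kappa\to0$, while $\dP\to\infty$. So the inequality $\dP\leq f(\kappa)$ proposed in \cite[\S6.2]{LM} fails in general for every $f$ with $f(0^+)=0$. On $\mathcal M(N,D)$ with $I_N(D)<\infty$ it holds by Theorem \ref{thm:stab}.
\end{example}

\subsection{Proof of Theorem \ref{thm:stab}}
Fix a coupling $\mu$ of $\mu_X$ and $\mu_Y$. Regard $L^2(\mu_X)$ and $L^2(\mu_Y)$ as subspaces of $L^2(\mu)$, and let $A$ and $B$ be the extensions by zero of $\fK_\mX$ and $\fK_\mY$. Then $A^+$ and $B^+$ have kernels $K_\mX^+(x,x')$ and $K_\mY^+(y,y')$. Also, $A$ is obtained from the operator on $L^2(\mu)$ with kernel $-\frac12d_X^2(x,x')$ by multiplying on both sides by the centering projection of $L^2(\mu)$, and likewise for $B$. As in \cite[Lemma 5.1]{KST}, it follows that
\begin{equation}\label{eq:hs}
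\|A-B\|_2\leq\tfrac12\|d_X^2-d_Y^2\|_{L^2(\mu\otimes\mu)}\leq D\,\|d_X-d_Y\|_{L^2(\mu\otimes\mu)}.
\end{equation}

We need two lemmas of a standard kind. The first combines the formula for the Procrustes distance (see \cite{MPZ}) with the Powers-St\o rmer inequality \cite{PS}, which states that $\|S^{1/2}-T^{1/2}\|_2^2\leq\|S-T\|_1$ for positive semi-definite $S,T$. The second is a form of Stechkin's inequality.

\begin{lemma}\label{lem:ps}
If $\mX$ and $\mY$ are traceable, then $\dP(\widehat\mX,\widehat\mY)^2\leq\|A^+-B^+\|_1$.
\end{lemma}

\begin{proof}
Put $a=(A^+)^{1/2}$ and $b=(B^+)^{1/2}$. Let $(\lambda_i,\phi_i)$ and $(\lambda_j',\phi_j')$ be the positive eigenpairs of $A$ and $B$. The operator $Q$ on $\ell^2$ with entries $\sqrt{\lambda_i\lambda_j'}\,\langle\phi_i,\phi_j'\rangle$ has the same nonzero singular values as $ab$. For orthogonal $U$,
\[
\int\|\Phi_\mX(x)-U\Phi_\mY(y)\|^2\,d\mu=\Tr a^2+\Tr b^2-2\Tr(U^*Q).
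\]
Choose $U$ to match the first $k$ pairs of singular vectors of $Q$. As $k$ grows, $\Tr(U^*Q)$ tends to $\|ab\|_1\geq\Tr(ab)$. Hence $\dP(\widehat\mX,\widehat\mY)^2\leq\|a-b\|_2^2\leq\|A^+-B^+\|_1$.
\end{proof}

\begin{lemma}\label{lem:stechkin}
Let $T$ be a Hilbert-Schmidt operator, and let $n(t)$ be the least rank of an operator within Hilbert-Schmidt distance $t$ of $T$. Then
\[
\|T\|_1\leq(2+\sqrt2)\int_0^{\|T\|_2}\sqrt{n(t)}\,dt .
\]
\end{lemma}

\begin{proof}
Let $s_1\geq s_2\geq\cdots$ be the singular values of $T$, and put $t_j=(\sum_{i\geq2^j}s_i^2)^{1/2}$. Then $t_j>t$ if and only if $n(t)\geq2^j$. By the Cauchy-Schwarz inequality on dyadic blocks,
\[
\|T\|_1\leq\sum_{j\geq0}2^{j/2}t_j=\int_0^{t_0}\sum_{2^j\leq n(t)}2^{j/2}\,dt\leq(2+\sqrt2)\int_0^{t_0}\sqrt{n(t)}\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(1) As in \cite{LM}, the map $A\mapsto A^+$ is the nearest point projection onto the closed convex cone of positive semi-definite Hilbert-Schmidt operators. Hence $\|A^+-B^+\|_2\leq\|A-B\|_2$. Apply \eqref{eq:hs} and take the infimum over $\mu$.

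(2) Given $r>0$, let $\pi_r:X\to X$ be a Borel map that takes at most $N(r)$ values and moves each point by at most $r$. Replacing $d_X^2(x,x')$ by $d_X^2(\pi_rx,x')$ changes it by at most $2Dr$. So $A$ is within Hilbert-Schmidt distance $Dr$ of an operator of rank at most $N(r)$. By Lemma \ref{lem:stechkin}, $\mX$ is traceable, and similarly so is $\mY$.

Since $A^+$ is the product of $A$ and an orthogonal projection, it admits the same approximation, and so does $B^+$. For $T=A^+-B^+$ we therefore have $n(2Dr)\leq2N(r)$. By Lemmas \ref{lem:ps} and \ref{lem:stechkin},
\[
\dP(\widehat\mX,\widehat\mY)^2\leq\|T\|_1\leq(4+4\sqrt2)\,D\,I_N\Big(\frac{\|T\|_2}{2D}\Big).
\]
Take the infimum over $\mu$ and use item (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
We start from two distant ultrametric clusters and perturb the distances between them at every scale. The perturbations are bent functions \cite{Rot}, that is, sign patterns with a flat Fourier spectrum.

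\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By scaling we may assume $D=2$. Put $\varepsilon=\delta/64\leq1/32$ and
\[
r_j=\sup\{r\in(0,\varepsilon]:N(r)\geq2^{j+1}\}\qquad(j\geq1),
\]
with $\sup\emptyset=0$. Then $r_1=\varepsilon$ and $r_j\downarrow0$. Fix $J$ with $r_J>0$. Set $\rho_j=r_j$ for $j\leq J$, and $\rho_{J+1}=0$.

\smallskip\noindent\emph{Step 1: the spaces.}
For $0\neq a\in\Z_2^J$, let $|a|=\rho_j$, where $j$ is the first index with $a_j\neq0$, and let $|0|=0$. Then $|a-a'|$ is an ultrametric. With $k_j=\lfloor(j-1)/2\rfloor$, define
\[
b_j(a)=(-1)^{a_j+\sum_{i=1}^{k_j}a_{2i-1}a_{2i}},\qquad h=\sum_{j=1}^J(\rho_j-\rho_{j+1})\,b_j .
\]
Since $b_j$ depends only on $a_1,\dots,a_j$, we have $|h|\leq\varepsilon$ and $|h(a)-h(a')|\leq2|a-a'|$.

Let $\mX$ and $\mY$ be the group $\Z_2\times\Z_2^J$, with uniform measure and the translation invariant distances
\[
d_X(0,(0,a))=d_Y(0,(0,a))=|a|,\qquad d_X(0,(1,a))=1,\qquad d_Y(0,(1,a))=\sqrt{1+h(a)/2}.
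\]
The last expression is $1$-Lipschitz in $a$ and differs from $1$ by at most $\varepsilon$. So $d_X$ and $d_Y$ are metrics of diameter at most $2$, and $\dgw(\mX,\mY)\leq\delta$. For $r\geq\varepsilon$, two balls of radius $r$ cover either space. For $\rho_{j+1}\leq r<\rho_j$, it is enough to use $2^{j+1}\leq N(r)$ balls. Hence $\mX,\mY\in\mathcal M(N,2)$.

\smallskip\noindent\emph{Step 2: the Fourier coefficients of $h$.}
The function $(-1)^{a_1a_2}$ has four Fourier coefficients, each equal to $\pm\frac12$. So the absolute values of the coefficients of $b_j$ sum to $2^{k_j}$. Each character occurring in $b_j$ involves $a_j$ and no later coordinate. These characters are therefore nontrivial, and different for different $j$. Thus
\[
\Omega:=\sum_\chi|\widehat h(\chi)|=\sum_{j=1}^J(\rho_j-\rho_{j+1})2^{k_j}.
\]
For $r_{j+1}<r\leq r_j$ we have $\sqrt{N(r)}<2^{j/2+1}\leq4\cdot2^{k_j}$. Consequently,
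\begin{equation}\label{eq:omega}
\Omega\geq\varepsilon\qquad\text{and}\qquad\Omega\geq\frac14\int_{r_{J+1}}^\varepsilon\sqrt{N(r)}\,dr .
\end{equation}

\smallskip\noindent\emph{Step 3: the outputs.}
For either space, each nontrivial character $\omega$ of the group is an eigenfunction of the cMDS operator, with eigenvalue $\lambda_\omega=-\frac12\mathbb E_g[d^2(0,g)\omega(g)]$. We have
\[
d^2(0,g)=4\sum_{\omega(g)=-1}\lambda_\omega,\qquad \widehat d^{\,2}(0,g)=4\sum_{\omega(g)=-1}\lambda_\omega^+,
\]
where $\widehat d$ is the output distance, which is again translation invariant. In particular $\widehat d\geq d$.

Let $u(a)=|a|^2$. Then $u=\sum_j(\rho_j^2-\rho_{j+1}^2)(1-\mathbf 1_{C_j})$, where $C_j$ is the subgroup $\{a_1=\dots=a_j=0\}$. So $\widehat u(\chi)\leq0$ for each nontrivial character $\chi$ of $\Z_2^J$. Such a $\chi$ has two extensions to $\Z_2\times\Z_2^J$. For $\mX$, both have eigenvalue $-\widehat u(\chi)/4\geq0$, and the remaining nontrivial character has eigenvalue $(1-\mathbb Eu)/4>0$. Hence $\widehat d_X=d_X$.

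For $\mY$, the two extensions have eigenvalues $-\widehat u(\chi)/4\pm\widehat h(\chi)/8$. One of these is at least $|\widehat h(\chi)|/8$. Therefore
\[
\widehat d_Y^{\,2}(0,(0,a))\geq\tfrac12w(a),\qquad w(a):=\sum_{\chi(a)=-1}|\widehat h(\chi)| .
\]
The function $w$ has mean $\Omega/2$ and is at most $\Omega$. So $w\geq\Omega/4$ on at least a third of $\Z_2^J$.

\smallskip\noindent\emph{Step 4: the distance between the outputs.}
Put $t=\sqrt{\Omega/8}$. By \eqref{eq:omega}, $t\geq2\varepsilon$. By Step 3, the pairs which lie in one cluster and satisfy $\widehat d_Y\geq t$ make up at least $1/6$ of all pairs. Half of all pairs lie in different clusters, and for them $\widehat d_Y\geq d_Y\geq1/2$. So $\widehat d_Y\geq\min\{t,1/2\}$ with probability at least $2/3$. On the other hand, $\widehat d_X\leq\varepsilon$ with probability $1/2$. Under any coupling, these two events occur together with probability at least $1/6$. This gives the first bound below, and comparing the $L^2$ norms of $\widehat d_Y$ and $\widehat d_X$ gives the second:
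\[
2\,\dgw(\widehat\mX,\widehat\mY)\geq\max\Big\{\frac{\min\{t,1/2\}}{2\sqrt6},\ \frac t{\sqrt6}-1\Big\}\geq\frac t{50}.
\]
For the last inequality, use the first term if $t\leq5$ and the second otherwise. Thus $\dgw(\widehat\mX,\widehat\mY)^2\geq\Omega/80000$.

Let $J$ tend to infinity, or take the largest admissible $J$ if there is one. Since $N$ is nonincreasing, $I_N(\varepsilon)\geq I_N(\delta)/64$. The first claim now follows from \eqref{eq:omega}.

If $I_N(D)=\infty$, then all $r_j$ are positive, and we can carry out the construction with $J=\infty$ and Haar measure. The resulting space $\mY$ is compact and belongs to $\mathcal M(N,2)$. The eigenvalue computation is unchanged, so its positive eigenvalues sum to at least $\Omega/8=\infty$.
\end{proof}

\subsection{Data lying on a symmetric space}
The integral $I_N$ diverges for manifolds of dimension at least two. For data confined to one symmetric space, stability is decided by Theorem \ref{thm:class} instead.

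\begin{corollary}\label{cor:link}
Let $M$ be a compact connected symmetric space. Consider the traceable mm-spaces of the form $(\supp\nu,d_M,\nu)$. On this class, $\mX\mapsto\widehat\mX$ is uniformly continuous from $\dgw$ to $\dP$ if and only if $M$ is as in item (4) of Theorem \ref{thm:class}.
\end{corollary}

\begin{proof}
Let $D$ be the diameter of $M$. Suppose $M$ is traceable. Truncate \eqref{eq:expand} after finitely many whole eigenspaces, of total dimension $k$, and put $\epsilon_k=\sum_{j>k}|\tau_j|$. For $\mX,\mY$ in the class, the operators $A$ and $B$, and hence $A^+$ and $B^+$, are within $\epsilon_k/2$ in trace norm of operators of rank at most $k$. So $\|A^+-B^+\|_1\leq\sqrt{2k}\,\|A^+-B^+\|_2+\epsilon_k$. By Lemma \ref{lem:ps} and Theorem \ref{thm:stab}(1),
\[
\dP(\widehat\mX,\widehat\mY)^2\leq2\sqrt{2k}\,D\,\dgw(\mX,\mY)+\epsilon_k .
\]
Since $\epsilon_k\to0$, this proves uniform continuity.

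Suppose $M$ is not traceable, and take finite spaces $\mX_n$ in the class with $\dgw(\mX_n,M)\to0$. By \eqref{eq:hs}, each singular value of $\fK_{\mX_n}$ converges to that of $\fK_M$. So $\|\fK_{\mX_n}\|_1\to\infty$. Since $\Tr\fK_{\mX_n}=\frac12\iint d_M^2\,d\mu_{X_n}d\mu_{X_n}\geq0$, the variance $\Tr\fK_{\mX_n}^+$ of the output also tends to infinity. A Cauchy sequence is thus sent to an unbounded one.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison to earlier work}
\begin{itemize}
\item \textbf{Symmetric spaces.} Products of spheres are treated in \cite{LM,KST}, and odd-dimensional real projective spaces in \cite{MS}, by analyzing the eigenvalues given by the Funk-Hecke formula. We use the result for spheres as an input. Our obstruction requires no eigenvalue computation, which is why it applies in every rank. The strata of the cut locus used in Lemma \ref{lem:local} go back to Sakai \cite{Sak} and Takeuchi \cite{Tak}. The hypothesis of Lemma \ref{lem:osc} is a rotational curvature condition in the sense of Phong and Stein; see \cite[Chapter XI]{Stein}.

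\item \textbf{Stability.} Item (1) of Theorem \ref{thm:stab} removes the differentiability hypothesis from the theorem of \cite{LM} and lowers its constant. It only combines their projection argument with the computation in \cite[Lemma 5.1]{KST}. What is new is item (2) and its optimality. Unlike \cite[Theorem 5.4]{KST}, item (2) controls all coordinates at once, gives a rate, and assumes nothing about the spectrum.

\item \textbf{Covering numbers.} Traceability under the condition $N(r)\leq Cr^{-s}$ with $s<2$ is deduced in \cite[\S4.4]{LM} from a criterion of Gonz\'alez-Barrios and Dudley \cite{GD}, who also discuss its sharpness for general kernels. Theorems \ref{thm:stab} and \ref{thm:sharp} give the exact condition for squared distance kernels. The model for both directions is Bernstein's theorem on absolutely convergent Fourier series, together with its counterexamples \cite[Chapter VI]{Zyg}.
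\end{itemize}

\subsection{Some open questions}
\begin{itemize}
\item We have not computed the output metrics of $\RP^2$ or of the twisted products. Do they have descriptions comparable to the formula $\sqrt{\pi d}$ for spheres?
\item Which closed locally symmetric spaces are traceable? Lemma \ref{lem:restrict} uses homogeneity, so our proof does not cover them.
\item The spaces in Theorem \ref{thm:sharp} are totally disconnected. Can the exponent in Example \ref{ex:holder} be improved for geodesic spaces?
\end{itemize}

\appendix
\section{Relegated proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:osc}}
We use H\"ormander's estimate \cite{Hor}, \cite[Chapter IX, \S1]{Stein}. It says that if $\Psi$ is real and smooth on $\R^m\times\R^m$, with invertible mixed Hessian on the support of a smooth compactly supported amplitude $\chi$, then the operator with kernel $\chi e^{\mathrm i\lambda\Psi}$ has norm $O(\lambda^{-m/2})$ on $L^2(\R^m)$.

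Take $m=2c+2$ and $\Psi((x,\eta),(y,\theta))=(\eta+\theta)\cdot f(x,y)$. At $x=y=0$ and $\eta=\theta=\theta_0/2$, the mixed Hessian is
\[
\begin{pmatrix}\theta_0\cdot f_{xy}&f_x^{\mathrm T}\\ f_y&0\end{pmatrix}.
\]
If $(w,\zeta)$ is in its kernel, then $w\in\ker f_y$ and $\theta_0\cdot f_{xy}(\cdot,w)$ vanishes on $\ker f_x$. So $w=0$, and then $\zeta=0$. The matrix is therefore invertible. Note also that $\theta_0\neq0$.

Choose smooth bump functions $a(x,y)\geq0$ and $b(\theta)\geq0$ which are positive at $(0,0)$ and $\theta_0/2$ respectively. Take their supports so small that the estimate applies to the amplitude $a(x,y)b(\eta)b(\theta)$, that $f$ is a submersion on $\supp a$, and that $0\notin\supp(b*b)$. Put
\[
\psi(z)=\int e^{\mathrm i\theta\cdot z}(b*b)(\theta)\,d\theta,\qquad T_\lambda(x,y)=\lambda^{c+1}a(x,y)\,\psi(\lambda f(x,y)).
\]
Test the estimate on functions of the form $v(y)\mathbf 1_{\supp b}(\theta)$ and $u(x)\mathbf 1_{\supp b}(\eta)$. This shows that the operators with kernels $T_\lambda$, $\lambda\geq1$, are uniformly bounded from $L^2(V)$ to $L^2(U)$. So the functionals $\ell_\lambda(k)=\iint k\,T_\lambda\,dx\,dy$ are uniformly bounded with respect to the trace norm.

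For smooth $k$, the image of the measure $ka\,dx\,dy$ under $f$ has a smooth compactly supported density $g_k$. Then
\[
\ell_\lambda(k)=\lambda^{c+1}\int(b*b)(\theta)\int e^{\mathrm i\lambda\theta\cdot z}g_k(z)\,dz\,d\theta\longrightarrow0\qquad(\lambda\to\infty),
\]
because the inner integral decays rapidly. Smooth kernels of finite rank are dense in the trace class. Hence $\ell_\lambda(k)\to0$ for every trace class kernel $k$ as well.

On the other hand, $\psi$ is a Schwartz function, so
\[
\ell_\lambda(|f|)=\int|z|\,\psi(z)\,g_1(z/\lambda)\,dz\longrightarrow g_1(0)\int|z|\,\psi(z)\,dz .
\]
Here $g_1(0)>0$. Away from the origin, the Fourier transform of $|z|$ on $\R^c$ is a negative multiple of $|\theta|^{-c-1}$. Since $b*b\geq0$, the last integral is negative. As $\ell_\lambda(s)\to0$, we conclude that $\ell_\lambda(s+|f|)$ has a nonzero limit. So $s+|f|$ is not trace class. \qed

\subsection{Proof of Lemma \ref{lem:cheb}}
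Let $P_j$ be the Legendre polynomials. By the addition theorem, $P_j(\cos\vartheta)$ is the kernel of a positive operator of trace one. Write $\cos n\vartheta=\sum_jc_jP_j(\cos\vartheta)$, where $j\leq n$ and $j\equiv n\pmod 2$. Setting $\vartheta=0$ gives $\sum_jc_j=1$. Recall that
\[
P_j(\cos\vartheta)=\sum_{k=0}^jp_kp_{j-k}\cos((j-2k)\vartheta),\qquad p_k=4^{-k}\binom{2k}k .
\]
Comparing the coefficients of $\cos n\vartheta$ gives $c_n=1/(2p_n)\leq\sqrt n$. For $j<n$, the coefficient $c_j$ is a positive multiple of $\int_0^\pi\cos(n\vartheta)P_j(\cos\vartheta)\sin\vartheta\,d\vartheta$. This is a positive combination of the integrals
\[
\int_0^\pi\cos(m\vartheta)\sin\vartheta\,d\vartheta=\frac2{1-m^2},\qquad m\geq2\text{ even}.
\]
So $c_j<0$, and $\sum_j|c_j|=2c_n-1\leq2\sqrt n$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}
Let $Q\subseteq\R^m$ be a convex polytope of dimension $k$, with $k$-dimensional Lebesgue measure $\sigma_Q$. We claim that there are finitely many orthonormal bases $(v_1,\dots,v_k)$ of the direction space of $Q$ such that
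\[
|\widehat{\sigma_Q}(\xi)|\leq C\sum_{(v_1,\dots,v_k)}\ \prod_{j=1}^k\big(1+|\langle\xi,v_j\rangle|\big)^{-1}\qquad\text{for all }\xi\in\R^m .
\]
This is clear for $k=0$. For $k\geq1$, take the bases already found for the facets $Q'$ of $Q$, and append to each the unit normal of $Q'$ in $Q$. Let $\xi'$ be the projection of $\xi$ to the direction space of $Q$. If $|\xi'|\leq1$, the bound is trivial. Otherwise it follows by induction from the inequality $|\xi'|\,|\widehat{\sigma_Q}(\xi)|\leq\sum_{Q'}|\widehat{\sigma_{Q'}}(\xi)|$, which is a consequence of the divergence theorem.

Now take $k=m-1$. Each product above varies by a bounded factor on any translate of a fundamental cell of $\Lambda$. Its sum over the lattice points with $|\xi|\leq R$ is therefore at most a constant times its integral over a ball of radius $R+C$. This integral is $O(R(\log R)^{m-1})$. \qed

\end{document}
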